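# Classical Realizations and the Smoothness of the Information Rate of Quantum Gilbert–Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum Gilbert–Elliott channel with crossover probabilities $0<p_{\mathrm g}<p_{\mathrm b}<1$, memory evolution $\exp(-\mathrm j\alpha H)$, computational-basis signaling, and uniform i.i.d. inputs. We ask when it is a classical finite-state channel in disguise, and whether its information rate reveals the answer. For every $H$, the rate is twice continuously differentiable in $\alpha$ wherever the channel is indecomposable. For $H=\sigma_y$, $p_{\mathrm b}=1-p_{\mathrm g}$, and $0<\alpha<\pi/2$, we determine the exact window of angles in which the stationary channel is classical. In this window six states suffice, and the rate is analytic in its interior. Outside it, no finite-state auxiliary channel makes the auxiliary-channel lower bound tight. If moreover $p_{\mathrm g}\leqslant0.05$, the rate has no third derivative on a dense subset of the angles outside the window. For $p_{\mathrm g}=0.05$ the window is empty.

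## I. Introduction

We study classical communication over the quantum Gilbert–Elliott channel (QGEC) of Cao and Vontobel [1], [2]. Its memory is a single qubit. At each channel use, the transmitted qubit is flipped with probability $p_{\mathrm g}$ or $p_{\mathrm b}$, according to whether the memory is in the state $|0\rangle$ or $|1\rangle$. The memory then undergoes a unitary $V=\exp(-\mathrm j\alpha H)$. Throughout, $0<p_{\mathrm g}<p_{\mathrm b}<1$, signals are prepared and measured in the computational basis, and the inputs are i.i.d. and uniform. We denote the information rate by $\mathrm I(\alpha)$.

In [1], this rate is estimated by simulation and compared with lower bounds induced by auxiliary finite-state machine channels (FSMCs). The curves look smooth, and four classical states already come close to the rate. For a classical Gilbert–Elliott channel with positive transition probabilities, much more is true: two states are exact, and the rate is analytic by a theorem of Han and Marcus [5].

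In this paper, we ask when a QGEC is itself an FSMC, and whether this can be read off from the function $\mathrm I$. For every $H$, we show that $\mathrm I$ has a locally Hölder continuous second derivative wherever the channel is indecomposable (Theorem 5). The difference from the classical case appears at the next order. Let $H=\sigma_y$, $p_{\mathrm g}=p$, $p_{\mathrm b}=1-p$, and $0<\alpha<\pi/2$, and put
$$\alpha_{\mathrm c}\triangleq2\arctan\sqrt[4]{p/(1-p)},\qquad \mathcal W\triangleq\{\alpha:\ \alpha_{\mathrm c}\leqslant\alpha\leqslant\pi/2-\alpha_{\mathrm c}\}.$$
Theorem 13 states the following.

- On $\mathcal W$, the stationary QGEC is an FSMC with six states, and $\mathrm I$ is analytic in the interior of $\mathcal W$.
- Off $\mathcal W$, every finite number of auxiliary states leaves a gap between the lower bound and the rate.
- If $p\leqslant0.05$, then $\mathrm I'''$ fails to exist on a dense subset of the complement of $\mathcal W$.

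The window $\mathcal W$ is nonempty exactly when $p\leqslant\frac12-\frac{\sqrt2}{3}\approx0.0286$. Thus, for $H=\sigma_y$ and the crossover probabilities $0.05$ and $0.95$ used in [1], the rate is of class $C^3$ on no interval.

The cause is destructive interference. A short error-free run inside a long error burst has two explanations: the memory stayed in the bad state, or it visited the good state and came back. At certain angles the two amplitudes cancel. Longer patterns produce a dense set of such angles, and we show that the resulting singularities all have the same sign, so that they cannot cancel each other.

This part of our work is inspired by the Thouless formula [7] and by Halperin's argument, as presented by Simon and Taylor [8]. That argument limits the Hölder regularity of Lyapunov exponents, and Bezerra and Duarte [9] extended it to general random products of $2\times2$ matrices. In those works the law of the matrix sequence does not move with the parameter. Here the law is given by the Born rule and vanishes where the amplitudes cancel. The singularities are therefore two orders weaker and must be separated from the variation of the law itself.

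Note that the results on the third derivative and on realizations assume $H=\sigma_y$. They cover every non-scalar $H$ with equal diagonal entries, after rescaling $\alpha$ and changing phases. We do not claim them for the unspecified matrix $H$ behind the plots of [1].

Section II reviews the channel and the auxiliary-channel bound. Section III treats the first two derivatives of the rate, and Section IV the third. Section V concerns finite-state realizations. Section VI applies these results to symmetric QGECs, and Section VII concludes.

### A. Further references

Our formula for $\mathrm I'$ is a quantum counterpart of Pfister's formula for hidden Markov processes [6]. The use of determinants to control forgetting follows Benoist, Fraas, Pautrat, and Pellegrini [10]. Lemma 4 is a version, for the Born rule, of Guivarc'h's regularity theorem for stationary measures [11]; see also [12]. Theorem 5 may be compared with Le Page's Hölder continuity theorem for Lyapunov exponents [13].

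Invariant polyhedral cones have been used to construct hidden Markov models since Heller [14]. Invariant systems of arcs come from Avila, Bochi, and Yoccoz [15]. Irrational rotations are a classical obstruction to hidden Markov models [16], and the quantum realization problem is studied in [17]. Number-theoretic singularities of the entropy production of repeated measurements appear in [18].

### B. Notations

- Logarithms are natural, $\mathbb 1$ is the identity matrix, and primes on functions denote derivatives with respect to $\alpha$.
- Binary words are written in boldface and random variables in sans-serif.
- We write $\langle w,v\rangle=w^\dagger v$, and $[v]$ for the line spanned by $v$. The distance between two lines is the sine of their angle, and $B(u,t)$ is a closed ball for this distance.
- Positive constants $c,C$ may change from line to line. They never depend on $n$, $k$, $t$, or $\varepsilon$.

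## II. Review of Quantum Gilbert–Elliott Channels: Information Rate and its Lower Bound

### A. The Channel

Put
$$D_0\triangleq\operatorname{diag}\bigl(\sqrt{1-p_{\mathrm g}},\sqrt{1-p_{\mathrm b}}\bigr),\qquad D_1\triangleq\operatorname{diag}\bigl(\sqrt{p_{\mathrm g}},\sqrt{p_{\mathrm b}}\bigr).$$
Let $A\triangleq-\mathrm jH$, $V=e^{\alpha A}$, and $F_z\triangleq VD_z$. In the terminology of [1], the QGEC is the quantum-state channel $\mathcal N^{y|x}(\rho)=F_{x\oplus y}\,\rho\,F_{x\oplus y}^\dagger$. For a word $\mathbf z=z_1\cdots z_n$, write $F_{\mathbf z}\triangleq F_{z_n}\cdots F_{z_1}$. We have
$$\sum_zF_z^\dagger F_z=\sum_zF_zF_z^\dagger=\mathbb 1,\qquad \kappa\triangleq\sum_z|\det F_z|<1.\tag{1}$$

The map $\Phi(\rho)\triangleq\sum_zF_z\rho F_z^\dagger$ multiplies the off-diagonal entries of $\rho$ by $\kappa$ and then conjugates by $V$. Call $\alpha$ *regular* if $V$ has no zero entry. In this case $\Phi^2$ strictly contracts traceless Hermitian matrices in the Frobenius norm, so
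$$\Phi^n(\rho)\longrightarrow\operatorname{tr}(\rho)\,\mathbb 1/2,\tag{2}$$
and the same holds for the adjoint of $\Phi$. For all other $\alpha$, the two basis states remain orthogonal forever. Hence the regular angles are exactly those at which the channel is indecomposable, and there the rate does not depend on the initial state [1].

We always start the memory in the stationary state $\mathbb 1/2$. The noise $\mathsf Z_i=\mathsf X_i\oplus\mathsf Y_i$ is then stationary and independent of the input, and
$$P(\mathbf z)=\tfrac12\|F_{\mathbf z}\|_{\mathrm F}^2,\qquad \mathrm I(\alpha)=\log2-\lim_{n\to\infty}\tfrac1n\mathbf H(\mathsf Z_1^n).$$

### B. Auxiliary Channels

An FSMC with $K$ states consists of an initial pmf and a law $\hat W(y,s'|x,s)$. Let $\hat P_{\mathsf X_1^n|\mathsf Y_1^n}$ be its posterior under uniform inputs. The induced lower bound $\underline{\mathrm I}^{(n)}(\hat W)$ of [1], [3], [4] satisfies
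$$\tfrac1n\mathbf I(\mathsf X_1^n;\mathsf Y_1^n)-\underline{\mathrm I}^{(n)}(\hat W)=\tfrac1n\,\mathbb E_{\mathsf Y}\,\mathrm D_{\mathrm{KL}}\bigl(P_{\mathsf X_1^n|\mathsf Y_1^n}\,\big\|\,\hat P_{\mathsf X_1^n|\mathsf Y_1^n}\bigr).\tag{3}$$
The bound is $-\infty$ if $\hat W$ excludes a possible input/output pair. We put $\underline{\mathrm I}(\hat W)\triangleq\limsup_n\underline{\mathrm I}^{(n)}(\hat W)$.

## III. Information Rate and its First Two Derivatives

In this section, $H$ is an arbitrary Hermitian matrix.

### A. Forward and Backward Messages

**Definition 1.** A *frame* is a finite family $(e)$ of nonzero vectors with $\sum_eee^\dagger=\mathbb 1$. Fix two frames $(e)$ and $(f)$ that do not depend on $\alpha$. The *forward* and *backward messages* of length $n$ are the vectors $v=F_{\mathbf z}e$ and $w=F_{\mathbf z}^\dagger f$, respectively, where $\mathbf z\in\{0,1\}^n$.

By (1), the messages of either kind again form a frame. Differentiating a forward message inserts $A$ at one of $n$ places. The triangle inequality and (1) therefore give
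$$\sum_v|v|^2=2,\qquad\sum_v|v'|^2\leqslant Cn^2,\qquad\sum_v|v''|^2\leqslant Cn^4,\tag{4}$$
and likewise for $w$. Since $F_z^\dagger=V(V^\dagger D_z)V^\dagger$, backward messages are, up to the unitary $V$, forward messages at the angle $-\alpha$. Lemmas 2 and 4 thus apply to both kinds.

Let $\sigma_1\geqslant\sigma_2$ be the singular values of $F_{\mathbf z}$. Write $F_{\mathbf z}=a_{\mathbf z}b_{\mathbf z}^\dagger+E_{\mathbf z}$ with $|a_{\mathbf z}|=\sigma_1$, $|b_{\mathbf z}|=1$, and $\|E_{\mathbf z}\|=\sigma_2$. Summing over words of length $n$,
$$\sum_{\mathbf z}\sigma_1^2\leqslant2,\qquad\sum_{\mathbf z}\sigma_2^2\leqslant\sum_{\mathbf z}\sigma_1\sigma_2=\kappa^n.\tag{5}$$

**Lemma 2.** *Suppose that $\varphi(\lambda v)=|\lambda|^2\varphi(v)$ for all scalars $\lambda$, and that $|\varphi(v)-\varphi(\tilde v)|\leqslant L|v-\tilde v|^{1/2}$ on the unit ball. Then, for every frame,*
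$$\Bigl|\sum_{\mathbf z,e}\varphi(F_{\mathbf z}e)-\sum_{\mathbf z}\varphi(a_{\mathbf z})\Bigr|\leqslant3L\kappa^{n/2}.$$

*Proof.* The vectors $F_{\mathbf z}e$ and $a_{\mathbf z}\langle b_{\mathbf z},e\rangle$ have norm at most $\sigma_1|e|$ and differ by at most $\sigma_2|e|$. Their values under $\varphi$ thus differ by at most $L|e|^2\sigma_1\sqrt{\sigma_1\sigma_2}$. Now use $\sum_e|\langle b_{\mathbf z},e\rangle|^2=1$, $\sum_e|e|^2=2$, the Cauchy–Schwarz inequality, and (5). ∎

### B. The First Derivative

For a forward message $v$ and a backward message $w$, put
$$\psi\triangleq\langle w,v\rangle,\quad\chi\triangleq\langle w,Av\rangle,\quad\varrho\triangleq\frac{|\psi|}{|v||w|},\quad g(w,v)\triangleq\operatorname{Re}(\bar\psi\chi)\log\varrho^2,$$
with $g=0$ when $\psi=0$. Let $G_{i,l}$ be the sum of $g(w,v)$ over forward messages of length $i$ and backward messages of length $l$, and let $G_n\triangleq G_{n,n}$.

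Summing $\bar\psi\chi$ over $w$ gives $\langle v,Av\rangle$, and summing it over $v$ gives $\langle w,Aw\rangle$. Both are purely imaginary. The normalization in $\varrho$ therefore drops out:
$$G_{i,l}=\sum_{v,w}\operatorname{Re}(\bar\psi\chi)\log|\psi|^2.\tag{6}$$

**Proposition 3.** *The function $\mathrm I$ is continuously differentiable on $\mathbb R$. For any choice of frames, $|\mathrm I'-G_n|\leqslant C\kappa^{n/2}$ uniformly in $\alpha$.*

*Proof.* The function $g(w,\cdot)$ satisfies the hypothesis of Lemma 2 with $L=C|w|^2$, and similarly in the other argument. For $i,l\geqslant n$, the sum $G_{i,l}$ is $G_n$ computed with other frames. Hence $|G_{i,l}-G_n|\leqslant C\kappa^{n/2}$. The functions $G_{i,l}$ are uniformly bounded, and they converge uniformly to a continuous function $G$ as $\min(i,l)\to\infty$.

Let $S_N$ be the entropy of the pmf $\frac12|\langle f,F_{\mathbf z}e\rangle|^2$ on triples $(e,\mathbf z,f)$ with $\mathbf z\in\{0,1\}^N$. It differs from $\mathbf H(\mathsf Z_1^N)$ by a bounded amount. Since $|\psi|^2\log|\psi|^2$ is continuously differentiable and the total probability is constant, the product rule and (6) give
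$$S_N'=-\sum_{i=1}^NG_{i,N-i}.$$
Thus $-S_N'/N\to G$ uniformly, which proves $\mathrm I'=G$. ∎

### C. The Second Derivative

We first show that messages are rarely close to orthogonal.

**Lemma 4.** *Let $\mathcal A$ be a compact interval of regular angles. There is $\gamma\in(0,1)$ such that, for all $\alpha\in\mathcal A$, $w\neq0$, and $\varepsilon\in(0,1)$, the forward messages of length $n$ satisfy*
$$\sum_v\frac{|v|^2}{\varrho+\varepsilon}\leqslant C\bigl(\varepsilon^{\gamma-1}+\varepsilon^{-2}\kappa^{n/2}\bigr).$$

*Proof.* By Lemma 2, the measures $\frac12\sum_v|v|^2\delta_{[v]}$ and $\frac12\sum_{\mathbf z}\sigma_1^2\delta_{[a_{\mathbf z}]}$ converge to a common probability measure $\nu=\nu_\alpha$. On test functions of Lipschitz norm one the error is $O(\kappa^{n/2})$, uniformly in $\alpha$. In particular, $\nu_\alpha$ is weakly continuous in $\alpha$. Representing lines by unit vectors, we have for every $n$ and every Borel set $\mathcal B$
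$$\int vv^\dagger\,\mathrm d\nu=\tfrac12\mathbb 1,\qquad\nu(\mathcal B)=\sum_{\mathbf z\in\{0,1\}^n}\int_{F_{\mathbf z}^{-1}\mathcal B}|F_{\mathbf z}v|^2\,\mathrm d\nu.\tag{7}$$
We also use the following bound, valid for unit $v$:
$$|F_{\mathbf z}v|\cdot\operatorname{dist}([F_{\mathbf z}v],[a_{\mathbf z}])\leqslant\sigma_2.\tag{8}$$

*The support of $\nu$ has at least three points.* Otherwise, by (7), it is an orthogonal pair of lines permuted by $F_1$. The only orthogonal pair that $D_1$ maps to an orthogonal pair consists of the coordinate axes. So $V$ permutes the axes, contrary to regularity.

*The measure $\nu$ has no atoms.* Choose three disjoint closed balls of positive mass. Any line $u_0$ misses two of them. For any unit vector $b$, the function $|\langle b,v\rangle|$ is at least a fixed positive constant on one of these two. Hence there is $c>0$ such that, for all $\mathbf z$ and $u_0$,
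$$|F_{\mathbf z}u_0|^2\,\nu(\{u_0\})\leqslant(1-c)\int|F_{\mathbf z}v|^2\,\mathrm d\nu=(1-c)\,\frac{\sigma_1^2+\sigma_2^2}{2}.$$
Apply (7) to $\mathcal B=\{u\}$. Use the last bound when $[a_{\mathbf z}]\in B(u,\delta)$, and use (8) otherwise. By (5), letting $n\to\infty$ gives $\nu(\{u\})\leqslant(1-c)\,\nu(B(u,2\delta))$. Letting $\delta\to0$ gives $\nu(\{u\})=0$.

*Small balls have polynomially small mass.* Put $q(t)\triangleq\sup_{\alpha\in\mathcal A,\,u}\nu_\alpha(B(u,t))$. Compactness, weak continuity, and the absence of atoms imply $q(t)\to0$ as $t\to0$. We may therefore fix $\delta$ small, and then a word length $n_0$ large, so that for all $u$ and all $\alpha\in\mathcal A$,
$$\sum_{\mathbf z:\,[a_{\mathbf z}]\in B(u,2\delta)}\sigma_1^2+\frac{\kappa^{n_0}}{\delta^2}\leqslant\frac12.$$
Let $\Lambda>2$ be a Lipschitz constant for all the maps $F_{\mathbf z}^{-1}$ on lines, with $\mathbf z$ of length $n_0$. For $t\leqslant\delta$, (7) and (8) give $q(t)\leqslant\frac12q(\Lambda t)$. Iterating, $q(t)\leqslant Ct^\gamma$ with $\gamma=\log2/\log\Lambda$.

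Finally, $\varrho$ is the distance from $[v]$ to the line orthogonal to $w$. Thus $\int(\varrho+\varepsilon)^{-1}\mathrm d\nu\leqslant C\varepsilon^{\gamma-1}$. The integrand has Lipschitz norm $O(\varepsilon^{-2})$, which accounts for the second term. ∎

**Theorem 5.** *On every compact interval of regular angles, $\mathrm I$ has a Hölder continuous second derivative.*

*Proof.* Put $\varepsilon=2^{-k}$ and $n=k^2$, so that the bound in Lemma 4 is $O(\varepsilon^{\gamma-1})$. Let $\tilde G_k$ be the sum $G_n$ with $g$ replaced by
$$g_\varepsilon\triangleq\operatorname{Re}(\bar\psi\chi)\log(\varrho^2+\varepsilon^2).$$
Since $\varrho\log(1+\varepsilon^2/\varrho^2)\leqslant C\varepsilon^2/(\varrho+\varepsilon)$, Proposition 3 and Lemma 4 give
$$|\mathrm I'-\tilde G_k|\leqslant C\varepsilon^{1+\gamma}.$$

At unit vectors, both $\operatorname{Re}(\bar\psi\chi)$ and the gradient of $\varrho^2$ are $O(\varrho)$. The first and second partial derivatives of $g_\varepsilon$ are therefore $O(1/(\varrho+\varepsilon))$ there. By homogeneity and the chain rule,
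$$|g_\varepsilon''|\leqslant\frac C{\varrho+\varepsilon}\Bigl[\bigl(|v'|^2+|v||v''|\bigr)|w|^2+|v|^2\bigl(|w'|^2+|w||w''|\bigr)\Bigr].$$
In the first term, sum over $w$ by Lemma 4 and then over $v$ by (4). In the second term, reverse the order. This yields $|\tilde G_k''|\leqslant Ck^4\varepsilon^{\gamma-1}$.

For $0<\eta<\gamma$, the interpolation inequality $\|u\|_{C^{1,\eta}}\leqslant C\|u\|_{C^0}^{(1-\eta)/2}\|u\|_{C^2}^{(1+\eta)/2}$ now gives
$$\|\tilde G_{k+1}-\tilde G_k\|_{C^{1,\eta}}\leqslant Ck^42^{-k(\gamma-\eta)}.$$
This is summable, so $\mathrm I'\in C^{1,\eta}$. ∎

## IV. Destructive Interference and the Third Derivative

From now on $H=\sigma_y$. Then $A=J\triangleq\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and $V$ is the rotation of $\mathbb R^2$ by $\alpha$. The rate is $\pi$-periodic, and every $\alpha\in(0,\pi/2)$ is regular. All frames are taken to be real.

### A. Zeros of the Amplitudes

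**Lemma 6.** *Let $v$ and $w$ be messages of length $n\geqslant1$. Then $\psi(\alpha)$ is a nonzero constant times $\prod_{i=1}^{2n}\sin(\alpha-\beta_i)$, where the $\beta_i$ are real and distinct modulo $\pi$. At each zero,*
$$\psi'\chi\geqslant|v|^2|w|^2.\tag{9}$$
*Moreover, every $\alpha$ lies within distance $\frac\pi2\varrho(\alpha)$ of a zero.*

*Proof.* Let $\vartheta$ be a continuous determination of $\arg v-\arg w$. Real $2\times2$ matrices satisfy $F^{\mathsf T}JF=(\det F)J$. Writing $v=F_z\tilde v$ and $w=F_{\bar z}^{\mathsf T}\tilde w$ for letters $z,\bar z$, we obtain
$$\langle Jv,v'\rangle=|v|^2+\det F_z\cdot\langle J\tilde v,\tilde v'\rangle,\qquad\langle Jw,w'\rangle=\det F_{\bar z}\cdot\bigl(\langle J\tilde w,\tilde w'\rangle-|\tilde w|^2\bigr).$$
By induction, $(\arg v)'\geqslant1$ and $(\arg w)'\leqslant0$. Hence $\vartheta'\geqslant1$.

We have $\psi=|v||w|\cos\vartheta$ and $\chi=-|v||w|\sin\vartheta$. At a zero, $\psi'\chi=|v|^2|w|^2\vartheta'$, which gives (9). The last assertion follows from $\varrho=|\cos\vartheta|$.

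The action of each $D_z$ on angles commutes with translation by $\pi$. Therefore $\vartheta(\alpha+\pi)=\vartheta(\alpha)+2n\pi$, and $\psi$ has exactly $2n$ zeros modulo $\pi$. Since $\psi$ is a homogeneous polynomial of degree $2n$ in $(\cos\alpha,\sin\alpha)$, it factors as stated. ∎

### B. A Thouless-Type Formula

On $\mathbb R/\pi\mathbb Z$, define the measure
$$\mu_n\triangleq\sum_{v,w}\ \sum_{\beta:\,\psi(\beta)=0}\psi'(\beta)\chi(\beta)\,\delta_\beta,$$
where the messages have length $n$. By (9), this measure is positive. We compare it with $\mathrm I$ through the Poisson kernel
$$\Pi_t(x)\triangleq\sum_{k\in\mathbb Z}e^{-|k|t+2\mathrm jkx}=\operatorname{Re}\coth(t/2-\mathrm jx)>0.$$

**Proposition 7.** *Uniformly in $\alpha$, $n\geqslant1$, and $0<t\leqslant1$,*
$$\int\Pi_t(\alpha-\beta)\,\mathrm d\mu_n(\beta)=-\frac4\pi\int_{-\pi/2}^{\pi/2}\partial_t^3\Pi_t(x)\,\mathrm I(\alpha+x)\,\mathrm dx+O\Bigl(n^4\log\frac2t+\frac{\kappa^{n/2}}{t^3}\Bigr).$$

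*Proof.* Write $\hat u(k)\triangleq\frac1\pi\int_0^\pi u(\alpha)e^{-2\mathrm jk\alpha}\mathrm d\alpha$ and $M(k)\triangleq\int e^{-2\mathrm jk\beta}\mathrm d\mu_n(\beta)$. For each pair of messages, put $\phi\triangleq\psi\chi$. Its Fourier coefficients $\hat\phi(m)$ vanish for $|m|>2n$. Since $|\phi|\leqslant|v|^2|w|^2$, we have $\sum_{v,w}|\hat\phi(m)|\leqslant4$ for each $m$.

At a zero $\beta$ of $\psi$, we have $\phi(\beta)=0$ and $\phi'(\beta)=\psi'(\beta)\chi(\beta)$. In particular, $|M(k)|\leqslant M(0)=O(n^3)$.

By Lemma 6, $\log\psi^2$ equals a constant plus $\sum_\beta\log\bigl(4\sin^2(\alpha-\beta)\bigr)$. Recall that $\log(4\sin^2x)=-\sum_{k\neq0}e^{2\mathrm jkx}/|k|$. For $k\geqslant4n$, (6) thus gives
$$\hat G_n(k)=-\sum_{v,w}\sum_\beta\sum_m\hat\phi(m)\,\frac{e^{-2\mathrm j(k-m)\beta}}{k-m}.$$
Insert
$$\frac1{k-m}=\frac1k+\frac m{k^2}+\frac{m^2}{k^2(k-m)}.$$
The first term contributes nothing, because $\phi(\beta)=0$. The second contributes $-M(k)/(2\mathrm jk^2)$, and the third contributes $O(n^4/k^3)$. By Proposition 3, $\hat G_n(k)=2\mathrm jk\,\hat{\mathrm I}(k)+O(\kappa^{n/2})$. Consequently,
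$$M(k)=4|k|^3\,\hat{\mathrm I}(k)+O\bigl(n^4/|k|+k^2\kappa^{n/2}\bigr).$$
This also holds for $0<k<4n$, where $M(k)$ and $k^3\hat{\mathrm I}(k)$ are both $O(n^3)$. It holds for negative $k$ by conjugation. Multiplying by $e^{-|k|t+2\mathrm jk\alpha}$ and summing proves the claim. ∎

### C. Failure of the Third Derivative

**Definition 8.** At a given angle, a word $\mathbf u$ is *elliptic* if $F_{\mathbf u}$ has non-real eigenvalues. A word $\mathbf h$ is *heavy* if $F_{\mathbf h}$ has real eigenvalues with $|\lambda_2|<|\lambda_1|^5$. In the latter case,
$$\gamma_{\mathbf h}\triangleq\frac{4\log(1/|\lambda_1|)}{\log(\lambda_1/\lambda_2)}\in(0,1).$$

Both properties are open conditions on $\alpha$.

**Theorem 9.** *Let $H=\sigma_y$. Suppose that $\mathbf u$ is elliptic and $\mathbf h$ is heavy on an open interval $\mathcal A\subset(0,\pi/2)$. Then there is a dense set of $\alpha_0\in\mathcal A$ at which an expansion*
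$$\mathrm I(\alpha_0+x)=c_0+c_1x+c_2x^2+O(|x|^{2+\gamma})\tag{10}$$
*is impossible for every $\gamma>\gamma_{\mathbf h}(\alpha_0)$. The set of points of $\mathcal A$ at which $\mathrm I'''$ exists is meager.*

*Proof.* We find angles near which $\mu_n$ has a large mass, and then show that (10) forbids such a mass.

**Choice of the angles.** Let $v_+$ and $w_+$ be unit eigenvectors of $F_{\mathbf h}$ and $F_{\mathbf h}^{\mathsf T}$ for $\lambda_1$, chosen continuously in $\alpha$. Let $\zeta$ be the eigenvalue of $F_{\mathbf u}$ in the upper half-plane. Then
$$\langle w_+,F_{\mathbf u}^\ell v_+\rangle=\operatorname{Re}(r\zeta^\ell)\qquad(\ell\geqslant0),$$
where $r$ is continuous and $\operatorname{Re}r=\langle w_+,v_+\rangle\neq0$.

The determinant of $F_{\mathbf u}$ is constant. Its trace is a trigonometric polynomial whose coefficient of $e^{\mathrm j|\mathbf u|\alpha}$ is $\prod_i\frac12\operatorname{tr}D_{u_i}\neq0$. So $\arg\zeta$ is constant on no interval. Taking $\ell$ large, we find in every subinterval of $\mathcal A$ an angle $\alpha_0$ with
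$$\langle w_+,F_{\mathbf u}^\ell v_+\rangle=0.\tag{11}$$
Fix such $\alpha_0$ and $\ell$. From now on, $\lambda_1,\lambda_2,v_+,w_+$, and $\gamma_{\mathbf h}$ are evaluated at $\alpha_0$.

**Lower bound on the mass.** For large $k$, put $t=(\lambda_2/\lambda_1)^k$ and $n=k^2$. Consider the messages of length $n$ of the form
$$v=F_{\mathbf u}^\ell F_{\mathbf h}^k\,\xi,\qquad w=(F_{\mathbf h}^{\mathsf T})^k\,\eta,$$
where $\xi$ and $\eta$ range over all forward and backward messages of the remaining lengths. Keep those for which, at $\alpha_0$,
$$|\langle w_+,\xi\rangle|\geqslant\tfrac12|\xi|,\qquad|\langle v_+,\eta\rangle|\geqslant\tfrac12|\eta|.$$
By the frame property, the retained $\xi$ satisfy $\sum|\xi|^2\geqslant\frac12$, and so do the retained $\eta$.

At $\alpha_0$ we have
$$F_{\mathbf h}^k=\lambda_1^k\Bigl(\frac{v_+w_+^{\mathsf T}}{\langle w_+,v_+\rangle}+O(t)\Bigr).\tag{12}$$
For a retained pair, $[v]$ is thus within $O(t)$ of $[F_{\mathbf u}^\ell v_+]$, and $[w]$ is within $O(t)$ of $[w_+]$. By (11), $\varrho(\alpha_0)=O(t)$. Lemma 6 provides a zero $\beta$ of $\psi$ in $\mathcal T\triangleq[\alpha_0-C_1t,\alpha_0+C_1t]$, for a fixed constant $C_1$.

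Next, discard every $\xi$ with $\sup_{\mathcal T}|\xi(\alpha)-\xi(\alpha_0)|>\frac14|\xi(\alpha_0)|$, and do the same for $\eta$. By the Cauchy–Schwarz inequality and (4),
$$\sum_\xi\sup_{\mathcal T}|\xi(\alpha)-\xi(\alpha_0)|^2\leqslant C_1t\int_{\mathcal T}\sum_\xi|\xi'|^2\,\mathrm d\alpha=O(t^2n^2).$$
For large $k$, each family therefore keeps a total squared norm of at least $\frac14$ at $\alpha_0$.

On $\mathcal T$, formula (12) holds with the error $O(kt)$. To see this, expand the power in a norm for which $F_{\mathbf h}(\alpha_0)$ has norm $|\lambda_1|$. Hence the remaining pairs satisfy
$$|v(\beta)|\geqslant c|\lambda_1|^k|\xi(\alpha_0)|,\qquad|w(\beta)|\geqslant c|\lambda_1|^k|\eta(\alpha_0)|.$$
By (9),
$$\mu_n(\mathcal T)\geqslant c|\lambda_1|^{4k}=c\,t^{\gamma_{\mathbf h}}.\tag{13}$$

**Upper bound on the mass.** Suppose that (10) holds, where we may assume $\gamma<1$. Replace the quadratic polynomial by a combination of $1$, $\sin2x$, and $\cos2x$ that agrees with it to second order. The remainder is then at most $C|x|^{2+\gamma}$ on $[-\pi/2,\pi/2]$.

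In Proposition 7, the trigonometric part contributes $O(1)$. Since $|\partial_t^3\Pi_t(x)|\leqslant C(t+|x|)^{-4}$, the remainder contributes $O(t^{\gamma-1})$. The error term is $O(k^9)$. As $\mu_n$ is positive and $\Pi_t(\alpha_0-\beta)\geqslant c/t$ for $\beta\in\mathcal T$, we obtain $\mu_n(\mathcal T)\leqslant Ct^\gamma$. For $\gamma>\gamma_{\mathbf h}$, this contradicts (13) as $k\to\infty$.

Finally, for $m\in\mathbb N$, consider the points at which the second-order Taylor remainder is at most $m|x|^3$ for all $|x|\leqslant1/m$. This set is closed in $\mathcal A$ by Theorem 5, and it has empty interior by the above. Every point at which $\mathrm I'''$ exists belongs to one of these sets. ∎

## V. Finite-State Realizations and their Obstruction

### A. Invariant Arcs

**Definition 10.** Let $\mathcal C$ be a union of finitely many disjoint closed arcs of real lines, each of angular length in $(0,\pi/2)$. We call $\mathcal C$ *invariant* if $F_0$ and $F_1$ map it into itself, and *strictly invariant* if they map it into its interior.

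**Theorem 11.** *Let $H=\sigma_y$ and $0<\alpha_0<\pi/2$. If a union $\mathcal C$ of $m\geqslant1$ arcs is invariant at $\alpha_0$, then the stationary QGEC has the same joint channel law as an FSMC with $3m$ states. If $\mathcal C$ is strictly invariant, then $\mathrm I$ is analytic near $\alpha_0$.*

*Proof.* Each arc is spanned by the nonnegative combinations of two vectors $a,b$ with $\langle a,b\rangle>0$. Associate with it the matrices $aa^{\mathsf T}$, $bb^{\mathsf T}$, and $ab^{\mathsf T}+ba^{\mathsf T}$, normalized to trace one. Denote the $3m$ resulting matrices by $B_s$.

Each $F_z$ maps an arc into a single arc. Up to a common sign, $F_za$ and $F_zb$ are thus nonnegative combinations of the vectors spanning that arc. It follows that
$$F_zB_sF_z^{\mathsf T}=\sum_{s'}T(z,s'|s)\,B_{s'}\qquad\text{with }T\geqslant0.$$
Taking traces gives $\sum_{z,s'}T(z,s'|s)=1$. The convex hull of the $B_s$ is invariant under $\Phi$, so by (2) it contains $\mathbb 1/2$. Use the corresponding convex weights as the initial pmf, and put $\hat W(y,s'|x,s)\triangleq T(x\oplus y,s'|s)$. This FSMC has the noise law $P$.

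Now let $\mathcal C$ be strictly invariant. The closed convex cone generated by the matrices $ee^{\mathsf T}$ with $[e]\in\mathcal C$ is invariant under $\Phi$. Since $F_zJF_z^{\mathsf T}=(\det F_z)J$, the cone generated by the matrices $ff^{\mathsf T}$ with $[Jf]\notin\operatorname{int}\mathcal C$ is invariant under the adjoint of $\Phi$. By (2), both cones contain $\mathbb 1$. Carathéodory's theorem then yields frames $(e)$ and $(f)$ of these two kinds.

Strict invariance persists for real $\alpha$ with $|\alpha-\alpha_0|<r$, for some $r>0$. With these frames, no amplitude $\psi$ vanishes on this interval. By Lemma 6, $\log\psi^2$ extends holomorphically to the complex disc of radius $r$, with imaginary part at most $2\pi n$ in absolute value. By (6), $G_n$ extends to this disc with $|G_n|\leqslant C^n$.

On the real diameter, Proposition 3 gives $|G_{n+1}-G_n|\leqslant C\kappa^{n/2}$. By the two-constants theorem on each half-disc, these differences decay geometrically on a smaller complex disc. The limit $\mathrm I'$ is therefore analytic. ∎

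### B. Elliptic Words

**Theorem 12.** *Let $H=\sigma_y$ and $0<\alpha<\pi/2$. Suppose that each of the letters $0$ and $1$ occurs in some elliptic word. Then for every $K$ there is $\varepsilon_K>0$ such that every auxiliary FSMC with $K$ states satisfies*
$$\underline{\mathrm I}(\hat W)\leqslant\mathrm I(\alpha)-\varepsilon_K.$$

*Proof.* Let $\Gamma$ be the closure of the set of real multiples of the matrices $F_{\mathbf z}$. It is closed under multiplication. The normalized powers of an elliptic matrix accumulate at $\mathbb 1$, so $F_{\mathbf u}^{-1}\in\Gamma$ for every elliptic $\mathbf u$. If $F_{\mathbf u}=F_{\mathbf a}F_zF_{\mathbf b}$, then $F_z^{-1}=F_{\mathbf b}F_{\mathbf u}^{-1}F_{\mathbf a}$. Thus $\Gamma$ contains the group generated by $F_0$ and $F_1$.

The matrix $F_0^{-1}F_1=D_0^{-1}D_1$ is diagonal with distinct positive entries. Its positive and negative powers show that $|0\rangle\langle0|$ and $|1\rangle\langle1|$ belong to $\Gamma$. Put $U\triangleq F_1F_0^{-1}=VD_1D_0^{-1}V^{-1}$. Since $\alpha$ is regular, $\langle0|U^k|1\rangle=0$ only for $k=0$.

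Take $N>2^K$. For $1\leqslant i,l\leqslant N$, the elements $L_i\triangleq U^i|1\rangle\langle1|$ and $R_l\triangleq|0\rangle\langle0|U^{-l}$ of $\Gamma$ satisfy $R_lL_i=0$ if and only if $i=l$. The matrix $(\|R_lL_i\|_{\mathrm F}^2)_{i,l}$ therefore has $N$ distinct row supports.

Let $\mathcal R_K$ be the set of $N\times N$ matrices that are sums of $K$ nonnegative matrices of rank at most one. It is closed and invariant under positive scaling of rows and columns, and its members have at most $2^K$ distinct row supports. Approximating $L_i$ and $R_l$ by multiples of products, we find words $\mathbf a_i$ and $\mathbf b_l$ such that
$$M\triangleq\bigl(P(\mathbf a_i\mathbf b_l)\bigr)_{i,l}\notin\mathcal R_K.$$
Let $2\delta>0$ be the distance from $M$ to $\mathcal R_K$ in the entrywise maximum norm.

Divide time into blocks of length $2n_0$. In a given block, let $\mathcal E_{i,l}$ be the event that the noise in the first half ends with $\mathbf a_i$ and the noise in the second half starts with $\mathbf b_l$. By (2), for large $n_0$, the probability of $\mathcal E_{i,l}$ given any past noise is within $\delta$ of $M_{i,l}$.

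Now fix an output sequence $\mathbf y$. Conditioning on it does not change the true law of the noise, because the inputs are uniform. Consider the auxiliary posterior given $\mathbf y$ and the past noise. Under this law, the two halves of the block are independent given the auxiliary state between them. Its matrix of probabilities of the events $\mathcal E_{i,l}$ thus lies in $\mathcal R_K$.

The true and auxiliary conditional laws of the block therefore differ by at least $\delta$ in total variation. By Pinsker's inequality and the chain rule, the divergence in (3) is at least $2\delta^2\lfloor n/(2n_0)\rfloor$. The claim follows with $\varepsilon_K=\delta^2/n_0$. ∎

## VI. Example: Symmetric Quantum Gilbert–Elliott Channels

For symmetric crossover probabilities, the two criteria of Section V cover all regular angles. Recall $\alpha_{\mathrm c}$ and $\mathcal W$ from Section I.

**Theorem 13.** *Let $H=\sigma_y$, $p_{\mathrm g}=p\in(0,\frac12)$, $p_{\mathrm b}=1-p$, and $0<\alpha<\pi/2$.*

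*a) If $\alpha\in\mathcal W$, the stationary QGEC is an FSMC with six states. The rate $\mathrm I$ is analytic in the interior of $\mathcal W$.*

*b) If $\alpha\notin\mathcal W$, then for every $K$ the lower bounds induced by $K$-state auxiliary FSMCs are bounded away from $\mathrm I(\alpha)$. In particular, the QGEC is not an FSMC.*

*c) If $p\leqslant0.05$, then $\mathrm I'''$ exists only on a meager subset of $(0,\pi/2)\setminus\mathcal W$.*

*Proof.* **Proof of a):** Put $\theta\triangleq\alpha_{\mathrm c}/2$. Let $\mathcal C$ consist of the lines within angle $\theta$ of the directions $\alpha$ and $\alpha+\pi/2$. If $\alpha\in\mathcal W$, then $\theta\leqslant\pi/8$, and every line of $\mathcal C$ makes an angle of at least $\theta$ with both axes.

The matrix $D_0$ multiplies slopes by $\sqrt{p/(1-p)}=\tan^2\theta$. It thus maps $\mathcal C$ to within angle $\theta$ of the first axis. Likewise, $D_1$ maps $\mathcal C$ to within angle $\theta$ of the second axis. After the rotation by $\alpha$, both images lie in $\mathcal C$, and they lie in its interior if $\alpha$ is interior to $\mathcal W$. Theorem 11 applies with $m=2$.

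**Proof of b):** Put
$$d\triangleq\sqrt{p(1-p)},\qquad b\triangleq\sqrt p+\sqrt{1-p}=\sqrt{1+2d},$$
so that $\sin\alpha_{\mathrm c}=2\sqrt d/b$. Both $F_0$ and $F_1$ have determinant $d$ and trace $b\cos\alpha$. Hence both letters are elliptic when $\alpha>\pi/2-\alpha_{\mathrm c}$.

Next, $F_1=JF_0J^{-1}$ gives
$$F_1^kF_0^k=-(J^{-1}F_0^k)^2.\tag{14}$$
The matrix $J^{-1}F_0$ has determinant $d$ and trace $b\sin\alpha$. For $0<\alpha<\alpha_{\mathrm c}$, its eigenvalues are neither real nor purely imaginary, so the word $01$ is elliptic. In both cases Theorem 12 applies.

**Proof of c):** Conjugation by $\operatorname{diag}(1,-1)$ shows that $\mathrm I$ is even. Since $F_zJ=JF_{1-z}$, replacing $\alpha$ by $\alpha+\pi/2$ flips every second noise symbol and leaves $\mathrm I$ unchanged. We may thus assume $\alpha\leqslant\pi/4$. By Theorem 9 and the proof of b), it remains to find a heavy word at each such angle.

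A real matrix with determinant $d^k$ and
$$\text{trace}>d^{k/6}+d^{5k/6}\tag{15}$$
has real eigenvalues with $\lambda_1>d^{k/6}$, that is, with $\lambda_2<\lambda_1^5$. In view of (14), it suffices to verify (15) for one of $F_0$, $J^{-1}F_0^2$, and $J^{-1}F_0^3$. These correspond to $k=1,2,3$ and to the words $0$, $0011$, and $000111$. By the Cayley–Hamilton theorem, their traces are
$$b\cos\alpha,\qquad b^2\sin\alpha\cos\alpha,\qquad b\sin\alpha\,(b^2\cos^2\alpha-d).$$

Divide (15) by $b^k$. The left-hand side is then nonincreasing in $d$. The right-hand side becomes $(d^{1/6}/b)^k(1+d^{2k/3})$, which increases for $d\leqslant1/4$. Since $p\leqslant0.05$ implies $d<0.22$, we only need to check $d=0.22$ and $b=1.2$. On the ranges below, each trace is log-concave in $\cos^2\alpha$, so it is smallest at an endpoint.

| Range of $\cos^2\alpha$ | $k$ | Trace at least | Right-hand side of (15) at most |
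|---|---|---|---|
| $[0.79,\ 1]$ | 1 | 1.066 | 1.061 |
| $[0.64,\ 0.79]$ | 3 | 0.504 | 0.492 |
| $[0.5,\ 0.64]$ | 2 | 0.691 | 0.684 |

These ranges cover $0<\alpha\leqslant\pi/4$. ∎

**Example 14.** Let $p=0.05$, so that $\mathcal W$ is empty. At $\alpha=0.1$, the eigenvalues of $F_0$ are approximately $0.9669$ and $0.2254$. The word $\mathbf h=0$ thus has $\gamma_{\mathbf h}\approx0.0925$. Near this angle, $\mathrm I''$ is Hölder continuous by Theorem 5. By Theorem 9, it is not Hölder continuous with exponent $0.1$ on any subinterval.

## VII. Conclusion

We have shown that the information rate of an indecomposable QGEC with $0<p_{\mathrm g}<p_{\mathrm b}<1$ is twice continuously differentiable in $\alpha$. For $H=\sigma_y$ and symmetric crossover probabilities, we have found the exact boundary between the angles at which six classical states reproduce the stationary channel and those at which no finite number of states makes the lower bound tight. For $p_{\mathrm g}\leqslant0.05$, the rate itself marks this boundary: it is analytic on one side and nowhere of class $C^3$ on the other.

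Our argument for the third derivative needs a real rotation and a heavy word. It leaves open the higher regularity of the rate for general $H$, and for crossover probabilities close to each other.

## References

[1] M. X. Cao and P. O. Vontobel, "Bounding and estimating the classical information rate of quantum channels with memory," arXiv:1903.00199, 2019.

[2] M. X. Cao and P. O. Vontobel, "Estimating the information rate of a channel with classical input and output and a quantum state," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

[3] D. M. Arnold, H.-A. Loeliger, P. O. Vontobel, A. Kavčić, and W. Zeng, "Simulation-based computation of information rates for channels with memory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] P. Sadeghi, P. O. Vontobel, and R. Shams, "Optimization of information rate upper and lower bounds for channels with memory," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

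[5] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] H. D. Pfister, "The capacity of finite-state channels in the high-noise regime," arXiv:1001.1214, 2010.

[7] D. J. Thouless, "A relation between the density of states and range of localization for one dimensional random systems," *J. Phys. C*, vol. 5, 1972.

[8] B. Simon and M. Taylor, "Harmonic analysis on SL(2,R) and smoothness of the density of states in the one-dimensional Anderson model," *Comm. Math. Phys.*, vol. 101, 1985.

[9] J. Bezerra and P. Duarte, "Upper bound on the regularity of the Lyapunov exponent for random products of matrices," *Comm. Math. Phys.*, vol. 403, 2023.

[10] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, "Invariant measure for quantum trajectories," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[11] Y. Guivarc'h, "Produits de matrices aléatoires et applications aux propriétés géométriques des sous-groupes du groupe linéaire," *Ergodic Theory Dynam. Systems*, vol. 10, 1990.

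[12] Y. Guivarc'h and É. Le Page, "Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 52, 2016.

[13] É. Le Page, "Régularité du plus grand exposant caractéristique des produits de matrices aléatoires indépendantes et applications," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 25, 1989.

[14] A. Heller, "On stochastic processes derived from Markov chains," *Ann. Math. Statist.*, vol. 36, 1965.

[15] A. Avila, J. Bochi, and J.-C. Yoccoz, "Uniformly hyperbolic finite-valued SL(2,R)-cocycles," *Comment. Math. Helv.*, vol. 85, 2010.

[16] M. Fox and H. Rubin, "Functions of processes with Markovian states," *Ann. Math. Statist.*, vol. 39, 1968.

[17] A. Monràs and A. Winter, "Quantum learning of classical stochastic processes: The completely positive realization problem," *J. Math. Phys.*, vol. 57, 2016.

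[18] T. Benoist, N. Cuneo, V. Jakšić, and C.-A. Pillet, "On entropy production of repeated quantum measurements II. Examples," arXiv:2012.03885, 2020.
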